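\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sph}{\mathbb S}
\newcommand{\Fpos}{\mathcal F_{\ge 0}^{(n)}}

\title[A short proof of a conditional Levenshtein-type bound]
{A short proof of the conditional Levenshtein-type bound for
$(a,b)$-avoiding spherical codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Boyvalenkov, Cherkashin, Dragnev, and Grabner bounded the cardinality of
spherical $s$-codes with no inner products in $(a,b)$, assuming truncated
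positive definiteness of a signed measure, certain sign conditions, and a
Krein condition. We derive their theorem, in odd and even degree at once,
from a one-line division identity used at the two points $s$ and $1$. The
proof needs no Christoffel--Darboux formula, no information on zeros, and no
quadrature formula. Of their sign conditions on the quadrature weights, only
the positivity of the weight at $1$ is retained. The same identity, in an
argument of Cohn and Kumar, shows that their lower bound on energy holds
without three of its four Newton ordering conditions, the other hypotheses
being unchanged.
\end{abstract}

\maketitle

\section{Introduction}

Delsarte, Goethals, and Seidel~\cite{DGS} showed how to bound the size of a
spherical code by a polynomial which has nonnegative Gegenbauer coefficients
and is nonpositive at the inner products of the code. For codes with maximal
inner product at most $s$, Levenshtein (see~\cite[Section~5]{Lev98}) built such
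polynomials from Christoffel--Darboux kernels and expressed the resulting
bounds through quadrature formulas. Barg and Nogin~\cite{BN} recovered these
polynomials from a stationarity condition and from an eigenvalue problem. The
same quadrature nodes govern the energy bounds of Cohn and Kumar~\cite{CK} and
of Boyvalenkov, Dragnev, Hardin, Saff, and Stoyanova~\cite{BDHSS16}.

The latter authors~\cite{BDHSS19} carried this method over to inner products in
an interval $[\ell,s]$. Boyvalenkov, Cherkashin, and Dragnev~\cite{BCD} proved
that several particular codes are optimal once an interval of inner products is
forbidden. General conditional bounds for one forbidden interval were then
obtained by Boyvalenkov, Cherkashin, Dragnev, and Grabner~\cite{BCDG}, and they
are the subject of this note.

Throughout,
\[
 n\ge2,\qquad k\ge0,\qquad -1\le a<b<s<1,\qquad X_{a,b,s}=[-1,a]\cup[b,s],
\]
and $\mathcal A(n,s;a,b)$ is the largest size of a code on $\Sph^{n-1}$ in which
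distinct points have inner products in $X_{a,b,s}$. The main theorem
of~\cite{BCDG} (Theorem~6.5, with its even counterpart Theorem~6.11) assumes
that a certain signed measure is positive definite up to degree $k$, along with
sign conditions and a Krein condition. It asserts that a stationary polynomial
$f$ of degree $2k+3$ or $2k+4$ is admissible for the linear program and gives
\[
 \mathcal A(n,s;a,b)\le \frac{f(1)}{f_0}=\frac1{\rho_1},
\]
where $\rho_1$ is the weight at $1$ of an interpolatory quadrature formula.

The concluding step of the proof in~\cite{BCDG} is short, but it rests on two
separate developments. First, the squared factor $A$ of $f$ is identified with a
normalized kernel by the Christoffel--Darboux formula, in order to find the
signs of its coefficients (Proposition~4.2 and Lemma~6.1 there). Second, the
zeros of $(t-s)A$ are shown to be real and simple by means of a Jacobi matrix,
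and a quadrature formula is built on them, in order to evaluate $f_0$
(Remark~4.3, Theorem~5.1, and Section~5.4 there). We replace both developments
by one observation. The orthogonality relation which defines $A$ contains the
two linear factors $t-s$ and $1-t$. Cancelling the first gives the signs of the
coefficients, and cancelling the second gives $f_0$. The remaining zeros play no
role, so the assumptions on their position and on their weights can be dropped.

The factorization of $f$ and the way the Krein condition is applied to it are
those of~\cite{BCDG}, and go back to~\cite[Theorem~5.42]{Lev98}. The
cancellation is a classical device in the theory of kernel polynomials
(cf.~\cite[Chapter~I]{Chi}). At the point $1$ it was used
in~\cite[proof of Theorem~3.2]{BDHSS19} to find the sign of a weight in a
quadrature already constructed. Our contribution is to show that this device
alone supplies all that the theorem needs.

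We also consider the universal lower bound on energy
of~\cite[Section~7.4]{BCDG}. Besides the signed measure assumptions, it requires
a nonnegative quadrature with admissible nodes, an integer $1/\rho_1$, and four
conditions (NO1)--(NO4), the last of which is the Krein condition. We prove that
(NO1)--(NO3) and their even analogues are unnecessary. Here we borrow two ideas
of Cohn and Kumar~\cite{CK}: their theorem on partial products, reproved below,
and passing through the interpolation nodes twice. Their theorem already yields
the analogue of (NO2) in~\cite{BDHSS19}; the additional step is to apply it to
the quadrature itself. We do not revisit the results of~\cite{BCDG} on
optimality within the linear programs.

Sections~2 and~3 contain the definitions and the division identity. The
cardinality bound is proved in Section~4. Section~5, which is not needed for
that proof, deals with energy, and Section~6 gives an example in which our
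hypotheses hold and (NO3) fails.

\section{Linear programming preliminaries}

Let $\mu_n$ be the probability measure on $[-1,1]$ with density proportional to
$(1-t^2)^{(n-3)/2}$. Its orthogonal polynomials, normalized by $P_i(1)=1$, are
the Gegenbauer polynomials $P_0=1$, $P_1=t$, $P_2,\ldots$\,. We write a real
polynomial as $p=\sum_i p_iP_i$, so that $p_0=\int p\,d\mu_n$, and let $\Fpos$
be the cone of those $p$ with all $p_i\ge0$. The polynomials of degree at most
$j$ form the space $\Pi_j$, and $\Pi_{-1}=\{0\}$.

For a code $C\subset\Sph^{n-1}$ with $N$ points, let $I(C)$ be the set of inner
products of its distinct points. The code is \emph{$(a,b)$-avoiding} if $I(C)$
misses $(a,b)$, and an \emph{$(a,b)$-avoiding $s$-code} if
$I(C)\subset X_{a,b,s}$. By the addition formula~\cite{DGS}, the moments
$M_i(C):=\sum_{x,y\in C}P_i(\langle x,y\rangle)$ are nonnegative. Summing the
expansion of $p$ over $C\times C$ gives
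\begin{equation}\label{eq:LP}
 \sum_{x,y\in C,\ x\ne y}p(\langle x,y\rangle)
 =N^2p_0-Np(1)+\sum_{i\ge1}p_iM_i(C).
\end{equation}

The code is a \emph{spherical $m$-design} if $M_1(C)=\dots=M_m(C)=0$, or
equivalently~\cite{DGS} if polynomials of degree at most $m$ have the same mean
on $C$ as on the sphere. In that case
\begin{equation}\label{eq:design}
 p(1)+\sum_{\xi\in I(C)}N_\xi(x)\,p(\xi)=Np_0,
 \qquad x\in C,\quad p\in\Pi_m,
\end{equation}
where the numbers $N_\xi(x):=|\{y\in C:\langle x,y\rangle=\xi\}|$ form the
\emph{distance distribution} of $C$ at $x$. If they do not depend on $x$, the
code is called \emph{regular}.

\section{The signed measure and the stationary polynomial}

To treat both parities together, put
\[
 w(t):=\begin{cases}(t-a)(t-b)&\text{in the odd case},\\
 (1+t)(t-a)(t-b)&\text{in the even case},\end{cases}
 \qquad d:=\deg w,\qquad m:=2k+1+d,
\]
and $d\nu(t):=(1-t)w(t)\,d\mu_n(t)$. Note that $w\ge0$ on
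$[-1,1]\setminus(a,b)$ and $w(1)>0$.

A signed measure $\sigma$ is \emph{positive definite up to degree $k$} if
$\int p^2\,d\sigma>0$ for all nonzero $p\in\Pi_k$. For each $i\le k+1$ there is
then a unique monic polynomial of degree $i$ which is $\sigma$-orthogonal to
$\Pi_{i-1}$. We keep the following standing assumptions
of~\cite[Sections~3--4]{BCDG}.

\begin{definition}
Condition (S) means that $\nu$ is positive definite up to degree $k$, that its
orthogonal polynomials $R_0,\ldots,R_{k+1}$ can be normalized by $R_i(1)=1$, and
that, with this normalization,
\[
 R_k(s)\ne0,\qquad c_s:=-R_{k+1}(s)/R_k(s)>-1.
\]
\end{definition}

Assume (S). Since $R_{k+1}+c_sR_k$ vanishes at $s$, the equation
\begin{equation}\label{eq:A}
 (t-s)A=\gamma_s\,(R_{k+1}+c_sR_k),\qquad \gamma_s:=\frac{1-s}{1+c_s}>0,
\end{equation}
defines a polynomial $A$ of degree $k$ with $A(1)=1$. Set
\[
 W:=w\cdot(t-s)A,\qquad f:=WA=w\cdot(t-s)A^2,\qquad \rho_1:=\frac{W_0}{W(1)}.
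\]
Then $\deg f=m$, $f(1)=W(1)>0$, and $f\le0$ on $X_{a,b,s}$. As $R_k$ and
$R_{k+1}$ are orthogonal to $\Pi_{k-1}$,
\begin{equation}\label{eq:orth}
 \int(t-s)A\,U\,d\nu=\int(1-t)W\,U\,d\mu_n=0,\qquad U\in\Pi_{k-1}.
\end{equation}

\begin{definition}
The \emph{Krein condition} (K) means that $WR_i\in\Fpos$ for $0\le i\le k$.
\end{definition}

\begin{remark}
These are the objects of~\cite{BCDG}, where $A$ is called $A_k$ or $B_k$.
Indeed, \eqref{eq:orth} says that $f_0$ is stationary under the variations
$A+\varepsilon(1-t)U$. Conversely, stationarity puts $(t-s)A$ in the span of
$R_k$ and $R_{k+1}$, which with $A(1)=1$ forces~\eqref{eq:A}. In any quadrature
for $\mu_n$ which has $1$ and the zeros of $W$ as nodes and is exact for $W$,
the weight at $1$ is our $\rho_1$; compare~\cite[(13) and (18)]{BCDG}. Finally,
(K) is the $(a,b)$-Krein condition of~\cite{BCDG}, without the requirement
$c_s\ge0$ made there in the odd case.
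\end{remark}

\begin{lemma}[Division identity]\label{lem:div}
Let $\sigma$ be a signed measure with compact support, $\xi\in\mathbb R$, and
$j\ge0$. If a polynomial $G$ satisfies $\int(t-\xi)GU\,d\sigma=0$ for all
$U\in\Pi_{j-1}$, then
\[
 \int GV\,d\sigma=V(\xi)\int G\,d\sigma,\qquad V\in\Pi_j.
\]
\end{lemma}

\begin{proof}
Take $U=(V(t)-V(\xi))/(t-\xi)$.
\end{proof}

\section{The linear programming bound for maximal
\texorpdfstring{$(a,b)$}{(a,b)}-avoiding codes}

The next statement contains Theorems~6.5 and~6.11 of~\cite{BCDG}.

\begin{theorem}[Levenshtein-type bound]\label{thm:main}
Assume \textup{(S)}, \textup{(K)}, $R_i(s)>0$ for $0\le i\le k$, and $\rho_1>0$.
Then $f\in\Fpos$, $f_0>0$, and
\begin{equation}\label{eq:bound}
 \mathcal A(n,s;a,b)\le\frac{f(1)}{f_0}=\frac1{\rho_1}.
\end{equation}
If an $(a,b)$-avoiding $s$-code $C$ has $1/\rho_1$ points, then $I(C)$ consists
of zeros of $W$, and $f_iM_i(C)=0$ for all $i\ge1$; thus $C$ is an $m$-design if
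$f_1,\ldots,f_m>0$. Whenever such a code is an $m$-design, it is regular, and
its distance distribution is the solution of a Vandermonde system.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:div} to the two integrals in~\eqref{eq:orth}, with $\xi=s$
and $\xi=1$ respectively:
\begin{equation}\label{eq:two}
 \int AV\,d\nu=V(s)\int A\,d\nu,\qquad\quad
 \int WV\,d\mu_n=V(1)\,W_0,\qquad\quad V\in\Pi_k.
\end{equation}
Write $A=\sum_{i=0}^k\theta_iR_i$. The first identity, with $V=R_i$, reads
$\theta_i\int R_i^2\,d\nu=R_i(s)\int A\,d\nu$. So all $\theta_i$ have the same
sign, and they are positive because their sum is $A(1)=1$. By (K),
$f=\sum_i\theta_iWR_i\in\Fpos$. The second identity, with $V=A$, reads
$f_0=W_0=\rho_1f(1)>0$.

For an $(a,b)$-avoiding $s$-code $C$ with $N$ points, \eqref{eq:LP} now becomes
\[
 0\ge\sum_{x\ne y}f(\langle x,y\rangle)
 =Nf(1)(N\rho_1-1)+\sum_{i\ge1}f_iM_i(C).
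\]
The last sum has nonnegative terms, so $N\rho_1\le1$. If $N\rho_1=1$, then every
term of both sums is zero. This gives the conditions for equality, since $f$ and
$W$ have the same zeros. In particular $|I(C)|\le m$. If $C$ is also an
$m$-design, then~\eqref{eq:design} for $p=1,t,\ldots,t^{|I(C)|-1}$ is a
nonsingular Vandermonde system for the $N_\xi(x)$, and it is the same system for
every $x$.
\end{proof}

The second identity in~\eqref{eq:two} has two further consequences.

\begin{remark}
If $c_s>0$, then $\rho_1>0$ follows from (S) and (K). Indeed, $WR_k\in\Fpos$ and
$P_1=t$ give $\int tWR_k\,d\mu_n\ge0$, whence
\[
 W_0=\int WR_k\,d\mu_n\ge\int(1-t)WR_k\,d\mu_n
 =\gamma_sc_s\int R_k^2\,d\nu>0.
\]
\end{remark}

\begin{corollary}
Assume the hypotheses of Theorem~\ref{thm:main}, with $k\ge1$ in the odd case
and $k\ge2$ in the even case. Then every $(a,b)$-avoiding $s$-code $C$ with
$1/\rho_1$ points is an $m$-design.
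\end{corollary}

\begin{proof}
We have $W=WR_0\in\Fpos$. Moreover, $W_j>0$ for $j=\deg W=k+1+d$ and,
by~\eqref{eq:two} with $V=P_j$, for $j\le k$. Recall that $tP_0=P_1$ and that
$tP_j$ is a positive combination of $P_{j-1}$ and $P_{j+1}$ for $j\ge1$. Hence
$p:=(1+t)^kW$ has $p_i>0$ for $0\le i\le2k$ and for $d+1\le i\le m$. Since
$2k\ge d$, this covers all $i\le m$. Now $p$ vanishes on $I(C)$, and
$p_0=\rho_1p(1)$ by~\eqref{eq:two}. So~\eqref{eq:LP} reduces to
$\sum_{i=1}^mp_iM_i(C)=0$.
\end{proof}

\section{The universal lower bound for energy}

\subsection{The quadrature formula}

The energy bound is expressed by a quadrature, which we now introduce. Assume
(S), put $q:=\deg W=m-k$, and suppose that $W$ has $q$ distinct zeros
$x_1<\dots<x_q$ in $X_{a,b,s}$. Among them are the zeros
$\alpha_1<\dots<\alpha_{k+1}=s$ of $(t-s)A$. For $\xi\in\{x_1,\ldots,x_q,1\}$,
let $L_\xi\in\Pi_q$ be the Lagrange basis polynomial of $\xi$ for these nodes,
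and put
\[
 \rho_\xi:=\int L_\xi\,d\mu_n,\qquad Q:=\sum_\xi\rho_\xi\delta_\xi .
\]
Since $L_1=W/W(1)$, the meaning of $\rho_1$ is unchanged. A polynomial
$p\in\Pi_m$ differs from its Lagrange interpolant by $(1-t)WU$ with
$U\in\Pi_{k-1}$, so~\eqref{eq:orth} gives
\begin{equation}\label{eq:quad}
 \int p\,d\mu_n=\int p\,dQ,\qquad p\in\Pi_m.
\end{equation}
This is the quadrature of~\cite[Section~5.1]{BCDG}, with the same derivation.

\begin{definition}
Condition (Q) means that $W$ has $q$ distinct zeros in $X_{a,b,s}$ and that all
weights $\rho_\xi$ are nonnegative.
\end{definition}

\subsection{Positivity of the partial products}

The following lemma is a form of~\cite[Theorem~3.1]{CK} for finitely supported
measures. Its proof follows their idea of removing the largest node.

\begin{lemma}[Cohn--Kumar]\label{lem:CK}
Let $\sigma$ be a nonnegative measure on $\{y_1<\dots<y_l\}$ which is positive
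definite up to degree $i$. Let $D_i$ be its monic orthogonal polynomial of
degree $i$, and let $E_r:=\prod_{j=1}^r(t-y_j)$. Then $D_i>0$ on $[y_l,\infty)$,
and $\int E_rD_i\,d\sigma\ge0$ for $0\le r\le l$.
\end{lemma}

\begin{proof}
Suppose $D_i=(t-z)U$ with $z\ge y_l$. Then $D_iU=(t-z)U^2$ is nonpositive on the
support of $\sigma$ and has integral zero, so it vanishes there. So does
$D_i^2=(t-z)D_iU$, contrary to positive definiteness. As $D_i$ is monic, the
first claim follows.

The polynomial $D_i$ depends continuously on the masses, so for the second claim
we may assume that all $l$ masses are positive. Then $D_0,\ldots,D_{l-1}$ exist,
and we put $D_l:=E_l$, which is orthogonal to every polynomial. It is enough to
show that $E_r$ is a nonnegative combination of $D_0,\ldots,D_r$. This is clear
for $r=0$ and $r=l$. For $0<r<l$ we use induction on $l$. The measure
$(y_l-t)\,d\sigma$ has support $\{y_1,\ldots,y_{l-1}\}$, so $E_r$ is a
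nonnegative combination of its polynomials $D_0',\ldots,D_r'$.
Lemma~\ref{lem:div} gives
\[
 \int D_j'D_e\,d\sigma=D_e(y_l)\int D_j'\,d\sigma,\qquad 0\le e\le j\le r.
\]
Since $D_e(y_l)>0$, the coefficients of $D_j'$ in the basis $D_0,\ldots,D_j$ all
have the same sign. The last one is $1$, so they are positive.
\end{proof}

We list the interpolation nodes as
\begin{equation}\label{eq:order}
 (\tau_1,\ldots,\tau_{m+1}):=(x_1,\ldots,x_q,\ \alpha_1,\ldots,\alpha_{k+1}),
 \qquad \Phi_r:=\prod_{j=1}^r(t-\tau_j).
\end{equation}
The multiset is that of~\cite{BCDG}, but here $a$ and $b$ take their places by
size instead of preceding the $\alpha_j$.

\begin{lemma}\label{lem:newton}
Under \textup{(S)}, \textup{(K)}, and \textup{(Q)}, we have $\Phi_r\in\Fpos$ for
$0\le r\le m$.
\end{lemma}

\begin{proof}
Each $P_i$ has a positive leading coefficient. Hence so does $W=WR_0\in\Fpos$,
and $\Phi_q$ is a positive multiple of $W$.

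Let $r\ge q$. The measure $d\sigma:=(1-t)w\,dQ$ is nonnegative and is carried by
the $\alpha_j$. By~\eqref{eq:quad} it agrees with $\nu$ on $\Pi_{2k}$. So it is
positive definite up to degree $k$, and $D_i=D_i(1)R_i$ for $i\le k$. By
Lemma~\ref{lem:CK}, $D_i(1)>0$ and $\Phi_r/\Phi_q=E_{r-q}\in\Pi_k$ is a
nonnegative combination of $R_0,\ldots,R_k$. Now (K) gives $\Phi_r\in\Fpos$.

The case $r=0$ is trivial, so let $1\le r<q$. The coefficient $(\Phi_r)_r$ is
positive. Since $P_r$ has no term in $t^{r-1}$, the coefficient $(\Phi_r)_{r-1}$
is a positive multiple of $-(x_1+\dots+x_r)$. For the same reason,
$\Phi_q\in\Fpos$ gives $x_1+\dots+x_q\le0$. As the $x_j$ increase, the mean of
the first $r$ is at most the mean of all $q$, and therefore
$(\Phi_r)_{r-1}\ge0$. Finally, if $0\le i\le r-2$, then
\[
 2i\le i+r\le2q-4=m+d-3\le m .
\]
By~\eqref{eq:quad}, $Q$ is then positive definite up to degree $i$, and $P_i$ is
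a positive multiple of its monic orthogonal polynomial of degree $i$. Using
\eqref{eq:quad} once more, and Lemma~\ref{lem:CK} for $\sigma=Q$, we get
$\int\Phi_rP_i\,d\mu_n=\int\Phi_rP_i\,dQ\ge0$.
\end{proof}

\subsection{The energy bound}

A function $h\in C^\infty([-1,1))$ is \emph{absolutely monotone} if
$h^{(r)}\ge0$ for all $r\ge0$. The $h$-energy of $C$ is
$E_h(C):=\sum_{x\ne y}h(\langle x,y\rangle)$, summed over ordered pairs of
points of $C$.

\begin{theorem}[Energy bound]\label{thm:energy}
Assume \textup{(S)}, \textup{(K)}, and \textup{(Q)}, and let $N=1/\rho_1$ be a
positive integer. Let $h$ be absolutely monotone, and let $g\in\Pi_m$ be its
Hermite interpolant at the nodes~\eqref{eq:order}. Then every $(a,b)$-avoiding
code $C\subset\Sph^{n-1}$ with $N$ points satisfies
\begin{equation}\label{eq:energy}
 E_h(C)\ge N^2\sum_{j=1}^q\rho_{x_j}h(x_j).
\end{equation}
Equality holds exactly when $g=h$ on $I(C)$ and $g_iM_i(C)=0$ for all $i\ge1$.
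In that case $C$ is an $m$-design if $g_1,\ldots,g_m>0$, and
$I(C)\subset\{x_1,\ldots,x_q\}$ if $g<h$ at all other points of
$[-1,1)\setminus(a,b)$. Any $m$-design with $N$ points and
$I(C)\subset\{x_1,\ldots,x_q\}$ is regular, with $N_{x_j}(x)=N\rho_{x_j}$.
\end{theorem}

\begin{proof}
Newton's formula~\cite{deB} states that
\[
 g=\sum_{r=0}^mh[\tau_1,\ldots,\tau_{r+1}]\,\Phi_r,\qquad
 h(t)-g(t)=h[\tau_1,\ldots,\tau_{m+1},t]\,\Phi_{m+1}(t).
\]
A divided difference of order $r$ is a value of $h^{(r)}/r!$, so it is
nonnegative. Thus $g\in\Fpos$ by Lemma~\ref{lem:newton}. Also $g\le h$ on
$[-1,1)\setminus(a,b)$, because $\Phi_{m+1}=w\prod_j(t-\alpha_j)^2$.
By~\eqref{eq:LP} and $N\rho_1=1$,
\[
 E_h(C)=N^2\bigl(g_0-\rho_1g(1)\bigr)+\sum_{i\ge1}g_iM_i(C)
 +\sum_{x\ne y}(h-g)(\langle x,y\rangle).
\]
By~\eqref{eq:quad}, the first term is the right-hand side of~\eqref{eq:energy}.
All other terms are nonnegative, which proves the bound and the statements on
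equality. For the last assertion, take $p=L_{x_j}$ in~\eqref{eq:design}.
\end{proof}

\section{A 23-dimensional example}

Condition (NO3) of~\cite{BCDG} includes $(t-a)(t-b)\in\Fpos$, and so requires
$a+b\le0$. It therefore fails in the odd case with
\[
 n=23,\qquad k=2,\qquad a=-\frac1{15},\qquad b=\frac15,\qquad s=\frac7{15}.
\]
We check that our hypotheses hold for these parameters.

Put $u=15t$. By~\eqref{eq:design}, the $7$-design $C_{1/4}\subset\Sph^{22}$
of~\cite[Section~4.1]{BCD} gives a quadrature, exact on $\Pi_7$, with nodes and
weights
\[
 u=-9,\,-5,\,-1,\,3,\,7,\,15,\qquad
 \tfrac1{47104}\,(275,\,7128,\,22275,\,15400,\,2025,\,1).
\]
Hence $\nu$ agrees on $\Pi_4$ with a positive multiple of the measure with
masses $55,396,45$ at $u=-9,-5,7$. From this one obtains (S), with
\[
 R_1=\frac{31u+135}{600},\qquad R_2=\frac{7u^2+2u-225}{1380},\qquad
 c_s=\frac{23}{1021},\qquad A=\frac{(u+9)(u+5)}{480}.
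\]
Both $R_1$ and $R_2$ are positive at $u=7$. The polynomial $W$ is a positive
multiple of $\widetilde W:=(u+9)(u+5)(u+1)(u-3)(u-7)$. So $Q$ is the quadrature
above, (Q) holds, and $\rho_1=1/47104$. If $\pi_j$ denotes the multiple of
$P_j(u/15)$ which is monic in $u$, then
\begin{align*}
 \widetilde W&=\pi_5+5\pi_4+\tfrac{220}{29}\pi_3+20\pi_2+24\pi_1
 +\tfrac{360}{23},\\
 1380\,\widetilde WR_2&=7\pi_7+37\pi_6+\tfrac{3270}{11}\pi_5
 +\tfrac{35750}{31}\pi_4+\tfrac{6746512}{899}\pi_3
 +\tfrac{691472}{29}\pi_2+\tfrac{605664}{29}\pi_1+21600 .
\end{align*}
Multiplication by $t$ preserves $\Fpos$, so $WR_1\in\Fpos$ as well, and (K)
holds.

Theorems~\ref{thm:main} and~\ref{thm:energy} therefore apply, and $C_{1/4}$
attains both~\eqref{eq:bound} and~\eqref{eq:energy}. The optimality of this code
was already studied in~\cite[Theorem~5.1 and Section~7]{BCD}. The purpose of the
example is to show that, in the odd case, the hypotheses of
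Theorem~\ref{thm:energy} are strictly weaker than those
of~\cite[Section~7.4]{BCDG}.

\end{document}
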